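# ASSOCIATIVE AND NORM-INDEPENDENT SUMS OF MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which properties a generalized sum of maximal monotone operators with intersecting domains can have in a reflexive Banach space $X$. If $\dim X\ge3$, the variational sum determines the norm used in its definition up to a constant factor. Moreover, no associative sum is then always maximal monotone, and none satisfies the sum rule for subdifferentials. If $\dim X\le2$, the variational sum does not depend on the norm, and we construct an associative sum with both properties. An always maximal sum that commutes with linear changes of variables exists in every finite dimension. It does not exist when $X$ has a complemented subspace isomorphic to $Y\times Y$ with $\dim Y=\infty$, for instance in an infinite-dimensional Hilbert space.

**Keywords:** monotone operators, variational sum, extended sum, renorming, associativity, invariant means

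**AMS subject classification:** 47H05, 46B03, 49J53

## 1 Introduction

The pointwise sum of two maximal monotone operators may fail to be maximal, and several larger sums have been designed to repair this. Attouch, Baillon and Théra [1] defined the *variational sum* in Hilbert spaces as a limit of sums of Yosida regularizations. Revalski and Théra [11] carried it over to reflexive Banach spaces, after fixing a sufficiently smooth and rotund equivalent norm. They compared it with their *extended sum* [12], which is built from enlargements, and showed that both sums satisfy the sum rule for subdifferentials. It was proved later that the extended sum is monotone [9], that it is contained in the variational sum [7], and that the variational sum can be represented by a convex function [8].

The model for these constructions is the addition of convex functions. It needs no qualification condition, it always leads to a maximal monotone operator, it is associative, and it makes no reference to a norm. One would like to add arbitrary maximal monotone operators in the same way. Maximality alone can be obtained from Zorn's lemma, so the question is whether it can be combined with the other properties. We study this question for the variational sum and for every other rule that extends the pointwise sum. All operators to be added have intersecting domains.

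After the preliminaries of Section 2, we examine in Section 3 the choice of norm made in [11]. In dimension at most two this choice has no effect. From dimension three on, two admissible norms give the same variational sum only if they are proportional. The two sums can be maximal and different, and maximality itself can depend on the norm.

In Section 4 we show that, from dimension three on, no associative sum is always maximal and none satisfies the sum rule for subdifferentials. In fact, after two dimensions are added to the space, any two maximal monotone operators whose graphs meet are the two bracketings of one triple sum. Section 5 shows that the dimension is sharp: using an invariant mean, we construct in the plane a sum with all the properties listed above.

In Section 6 we give up associativity and ask only for an always maximal sum that commutes with linear changes of variables. Such a sum exists in finite dimensions. It does not exist when the space has a complemented infinite-dimensional square, as $\ell^p$ and $L^p(0,1)$ do. We leave open the case of infinite-dimensional spaces without such a subspace. Finally, we prove that two equivalent inner products give the same variational sum of all *linear* operators exactly when they are proportional modulo a compact operator.

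Some of these phenomena have linear predecessors in infinite dimensions. Pathologies of the addition of unbounded self-adjoint operators were studied by Chernoff [6]. For hyperbolic systems, the boundary condition selected by a singular perturbation is known to depend on the perturbation [2]. In finite dimensions the pointwise sum of linear maximal monotone operators is maximal, so the threshold at dimension three is a nonlinear effect.

## 2 Some preliminaries

Throughout, $X$ is a real reflexive Banach space. Operators $A:X\rightrightarrows X^*$ are identified with their graphs. We write $\Omega_A$ for the closure of $\mathrm{Dom}(A)$ and $N_K$ for the normal cone operator of a closed convex set $K$. The *$\varepsilon$-enlargement* of $A$ is

$$A^\varepsilon x:=\{x^*:\langle y-x,y^*-x^*\rangle\ge-\varepsilon\ \text{ for all }(y,y^*)\in A\}.$$

The points of $A^0$ are called *monotonically related* to $A$.

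An equivalent norm on $X$ is *admissible* if it and its dual norm are locally uniformly rotund and Fréchet differentiable away from the origin, as in [11]. Its duality mapping $J$ is a strictly monotone, odd, positively homogeneous homeomorphism, and $J^{-1}$ is the derivative of $\frac12\|\cdot\|^2$ on $X^*$. The Yosida regularization of a maximal monotone operator $A$ is

$$A_\lambda:=\{(a+\lambda J^{-1}a^*,a^*):(a,a^*)\in A\},\qquad\lambda\ge0.$$

A point belongs to the *variational sum* $A+_vB$ if it belongs to the strong lower limit $\liminf_n(A_{\lambda_n}+B_{\mu_n})$ whenever $\lambda_n,\mu_n\ge0$ and $0<\lambda_n+\mu_n\to0$. The *extended sum* is

$$(A+_{ext}B)x:=\bigcap_{\varepsilon>0}\overline{A^\varepsilon x+B^\varepsilon x}.$$

Its points are clearly monotonically related to $A+B$.

**Definition 2.1** *A* sum *on $X$ is a rule which assigns to every pair of maximal monotone operators $A,B$ with $\mathrm{Dom}(A)\cap\mathrm{Dom}(B)\ne\emptyset$ a monotone operator $A\oplus B\supset A+B$. It is called*

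- maximal, *if $A\oplus B$ is always maximal monotone;*
- exact, *if $\partial f\oplus\partial g=\partial(f+g)$ for all proper lower semicontinuous convex $f,g$ for which the left side is defined;*
- associative, *if $(A\oplus B)\oplus C=A\oplus(B\oplus C)$ whenever the three domains have a common point and both sides are defined;*
- intrinsic, *if $(U^*AU)\oplus(U^*BU)=U^*(A\oplus B)U$ for every linear isomorphism $U$ of $X$ onto itself.*

Every sum equals $A+B$ when $A+B$ is maximal. The variational and extended sums are exact sums [7, 9, 11].

We shall use the following known facts, in which $A$ and $B$ are maximal monotone.

**(F1)** If $\mathrm{Dom}(A)$ meets the interior of $\mathrm{Dom}(B)$, then $A+B$ is maximal. Also, $A+J(\cdot-x)$ is onto for every $x$ [13].

**(F2)** If $\dim X<\infty$, then $\Omega_A$ is convex and its interior lies in $\mathrm{Dom}(A)$ ([14], Theorem 12.41).

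**(F3)** If $\dim X<\infty$, every nonempty monotone operator $T$ has a maximal monotone extension with domain in $\overline{\mathrm{co}}\,\mathrm{Dom}(T)$ ([5], Corollaire 2.1).

**(F4)** If the domains of $A$ and $B$ meet, there is a lower semicontinuous convex function $\varphi$ on $X\times X^*$ such that $\varphi(x,x^*)\ge\langle x,x^*\rangle$, with equality exactly on $A+_vB$ ([8], Theorem 4.1).

**(F5)** $\mathrm{Dom}(A^\varepsilon)\subset\Omega_A$. Indeed, if $x^*\in A^\varepsilon x$ and $x=a+\lambda J^{-1}a^*$ with $(a,a^*)\in A$, then $\|x-a\|^2\le\lambda(\varepsilon+\|x-a\|\|x^*\|)$, and we may let $\lambda\downarrow0$.

## 3 Dependence of the variational sum on the norm

Fix an admissible norm, maximal monotone operators $A,B$ with intersecting domains, and $(x,x^*)\in X\times X^*$. Let $\lambda,\mu\ge0$ and $0<\nu:=\lambda+\mu\le1$. By (F1), there are unique $z\in X$, $(a,a^*)\in A$ and $(b,b^*)\in B$ with

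$$z=a+\lambda J^{-1}a^*=b+\mu J^{-1}b^*,\qquad a^*+b^*=x^*-J(z-x).\tag{3.1}$$

Along a sequence of parameters, $(x,x^*)\in\liminf_n(A_{\lambda_n}+B_{\mu_n})$ if and only if $z_n\to x$ ([8], Proposition 3.2).

We need an estimate that goes back to [1, 11]. Take $y$ in both domains, $u^*\in Ay$ and $v^*\in By$. Monotonicity gives

$$\langle z-y,\,x^*-J(z-x)-u^*-v^*\rangle\ge\tfrac\lambda2(\|a^*\|^2-\|u^*\|^2)+\tfrac\mu2(\|b^*\|^2-\|v^*\|^2).$$

The left side is at most $-\|z-x\|^2+\mathrm{const}\,(1+\|z-x\|)$. Hence $z$, $a^*+b^*$ and $\lambda\|a^*\|^2+\mu\|b^*\|^2$ are bounded. It follows that

$$a^*,b^*=O(\nu^{-1/2}),\qquad z-a,\ z-b=O(\nu^{1/2}),\qquad\langle a-b,a^*\rangle\le O(\nu^{1/2}).\tag{3.2}$$

A *test sequence* for $(x,x^*)$ consists of points $(c_n,c_n^*)\in A$ and $(d_n,d_n^*)\in B$ such that $d_n\to x$ and $c_n^*+d_n^*\to x^*$. We usually omit the index $n$.

**Lemma 3.1** *Consider (3.1) along a sequence with $\nu\to0$. For every test sequence,*

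$$\|z-x\|^2\le\langle(a-b)-(c-d),\,a^*-c^*\rangle+o(1).\tag{3.3}$$

*Moreover, $z\to x$ if there are a test sequence and a sequence $w^*$ in $X^*$ with*

$$w^*=O(\nu^{-1/2}),\qquad c^*-w^*=O(1),\qquad d-c=\nu J^{-1}w^*+o(\nu^{1/2}).\tag{3.4}$$

**Proof:** By monotonicity,

$$\begin{aligned}0&\le\langle a-c,a^*-c^*\rangle+\langle b-d,b^*-d^*\rangle\\&=\langle b-d,\,a^*+b^*-c^*-d^*\rangle+\langle(a-b)-(c-d),\,a^*-c^*\rangle.\end{aligned}$$

The first term of the last line is $-\|z-x\|^2+o(1)$, which proves (3.3). Under (3.4),

$$(a-b)-(c-d)=-\lambda\big(J^{-1}a^*-J^{-1}w^*\big)-\mu\big(J^{-1}(-b^*)-J^{-1}w^*\big)+o(\nu^{1/2}),$$

and the first two terms on the right are $O(\nu^{1/2})$. The vector $a^*-c^*$ is $O(\nu^{-1/2})$, and it differs by a bounded vector from each of $a^*-w^*$ and $-b^*-w^*$. Since $J^{-1}$ is monotone, the right side of (3.3) is at most $o(1)$. ■

The choice $c=d=x$, $w^*=0$ recovers the inclusion $A+B\subset A+_vB$ of [7].

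We now compare two norms. Objects attached to the second norm carry a prime.

**Theorem 3.2** *Let $\dim X\ge3$, and let $\|\cdot\|$ and $\|\cdot\|'$ be admissible norms that are not proportional. There are a one-dimensional subspace $L$ and maximal monotone operators $A,\tilde A$, with $0$ in their domains, such that*

(a) *$A+_vN_L$ and $A+_{v'}N_L$ are maximal monotone and different;*

(b) *$\tilde A+_vN_L$ is maximal monotone and $\tilde A+_{v'}N_L$ is not.*

**Proof:** *Step 1: choice of directions.* The ratio of the dual norms is not constant on $X^*\setminus\{0\}$. So its logarithm has a nonzero derivative at some point $p$ in some direction $h$:

$$\delta:=\frac{\langle J^{-1}p,h\rangle}{\|p\|^2}-\frac{\langle J'^{-1}p,h\rangle}{\|p\|'^2}\ne0.$$

For $p_t:=p+th$ we get

$$\frac{\langle J^{-1}p,p_t\rangle}{\|p\|^2}\cdot\frac{\langle J'^{-1}p_t,p\rangle}{\|p_t\|'^2}=\Big(1+t\frac{\langle J^{-1}p,h\rangle}{\|p\|^2}\Big)\Big(1-t\frac{\langle J'^{-1}p_t,h\rangle}{\|p_t\|'^2}\Big)=1+t\delta+o(t).$$

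Fix a small $t$ with $t\delta>0$. Put $v:=p/\|p\|$, $v':=p_t/\|p_t\|'$, $u:=J^{-1}v$ and $u':=J'^{-1}v'$. Then $\langle u,v'\rangle$ and $\langle u',v\rangle$ are positive, and

$$\langle u,v\rangle=\langle u',v'\rangle=1,\qquad\rho:=\sqrt{\langle u,v'\rangle\langle u',v\rangle}>1.$$

Since $\dim X\ge3$, some $e\ne0$ is annihilated by $v$ and $v'$. Since $\rho\neq1$, the vectors $e,u,u'$ are linearly independent. Choose $e^*$ with $\langle e,e^*\rangle=1$ and $\langle u,e^*\rangle=\langle u',e^*\rangle=0$. Put $L:=\mathbf Re$ and $\gamma:=2\rho-1>1$.

*Step 2: the operators.* For $\xi\in\mathbf R$, $\sigma>0$ and $\alpha\in\{1,\gamma\}$, let

$$P(\xi,\sigma):=\Big(\xi e+\sigma|\xi|u,\ \xi e^*-\frac{|\xi|}\sigma v\Big),\qquad P'(\xi,\sigma,\alpha):=\Big(\xi e+\sigma|\xi|u',\ \alpha\xi e^*-\frac{|\xi|}\sigma v'\Big).$$

We assign the value $\alpha=1$ to the points $P$. For two of these points, with parameters $(\xi,\sigma,\alpha)$ and $(\eta,\tau,\beta)$, the duality product of the differences is

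$$(\alpha-1)\xi^2+(\beta-1)\eta^2-(\alpha+\beta)\xi\eta+k|\xi\eta|.\tag{3.5}$$

Here $k=\sigma/\tau+\tau/\sigma\ge2$ if the points are of the same kind. If the first is a point $P$ and the second a point $P'$, then $k=(\sigma/\tau)\langle u,v'\rangle+(\tau/\sigma)\langle u',v\rangle\ge2\rho$.

If $\alpha=\beta$, then (3.5) equals $(\alpha-1)(\xi-\eta)^2-2\xi\eta+k|\xi\eta|\ge0$. If $\alpha\ne\beta$, then $\alpha+\beta=2\rho$, so (3.5) is nonnegative as soon as $k\ge2\rho$.

Consequently, all the points $P(\xi,\sigma)$ and $P'(\xi,\sigma,\gamma)$ lie in one maximal monotone operator $A$. Next let $\sigma_n:=(2\rho)^{-n}$, and let $\alpha_n$ be $1$ for even $n$ and $\gamma$ for odd $n$. Then all the points $P(\xi,\sigma)$ and $P'(\xi,\sigma_n,\alpha_n)$ lie in one maximal monotone operator $\tilde A$. Both operators contain $(0,0)$.

*Step 3: the sums.* The operators

$$M_\alpha:=\{(\xi e,\ \alpha\xi e^*+n^*):\xi\in\mathbf R,\ n^*\in L^\perp\}$$

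are maximal monotone. Given a point of $M_1$ and parameters with $\nu\to0$, take

$$(c,c^*):=P(\xi,\sqrt\nu),\qquad w^*:=-|\xi|v/\sqrt\nu,\qquad(d,d^*):=(\xi e,\ n^*-w^*)\in N_L.$$

This is a test sequence, and it satisfies (3.4) with $d-c=\nu J^{-1}w^*$. Lower limits of monotone operators are monotone, so Lemma 3.1 gives $A+_vN_L=\tilde A+_vN_L=M_1$.

The same argument with $P'$ and the second norm gives $A+_{v'}N_L=M_\gamma$, which proves (a). For $\tilde A$ and the second norm, apply it to the parameters $(\sigma_n^2,0)$. The lower limit is $M_1$ along even $n$ and $M_\gamma$ along odd $n$. Thus $\tilde A+_{v'}N_L\subset M_1\cap M_\gamma\subsetneq M_1$, which proves (b). ■

Multiplying the norm by a constant only rescales $\lambda$ and $\mu$. This gives the first assertion below.

**Corollary 3.3** *Let $\dim X\ge3$. Two admissible norms define the same variational sum if and only if they are proportional. No intrinsic sum contains the variational sum of an admissible norm.*

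**Proof:** An intrinsic sum containing the variational sum of $\|\cdot\|$ also contains that of $\|U\cdot\|$ for every isomorphism $U$. If $U$ is the identity plus a rank-one projection, these two norms are not proportional. By Theorem 3.2(a), one value of the sum would then contain two different maximal monotone operators, which is impossible. ■

In low dimensions the situation is the opposite.

**Theorem 3.4** *Let $\dim X<\infty$, and let $A,B$ be maximal monotone with intersecting domains. Suppose that $\Omega_A\cap\Omega_B$ is a single point or that its affine hull has codimension at most one; this always holds if $\dim X\le2$. Then $A+_vB$ is the same for all admissible norms.*

**Proof:** Let $(x,x^*)\in A+_{v'}B$. Solve (3.1) for the second norm with parameters $(t,0)$, $0<t\le1$, and denote the two points obtained by $(c_t,c_t^*)\in A$ and $(d_t,d_t^*)\in B$. They form a test sequence along any $t_n\to0$. Moreover,

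$$c_t-d_t\to0,\qquad\langle c_t-d_t,c_t^*\rangle\le0,\qquad\|c_t-d_t\|\,\|c_t^*\|=O(1).\tag{3.6}$$

The solution depends continuously on $t$, because it is unique and locally bounded and the graphs are closed.

If $c_t^*$ is bounded along some $t_n\to0$, then $(x,x^*)\in A+B\subset A+_vB$. So assume that $\|c_t^*\|\to\infty$. Consider (3.1) for the first norm along any sequence with $\nu\to0$. It suffices to find a subsequence with $z\to x$. The point $x$ and all cluster points of $z$ lie in $\Omega_A\cap\Omega_B$, which settles the case of a single point.

Suppose that $a^*$ is bounded along a subsequence. Choose $t_n\to0$ so slowly that $\|a-b\|\,\|c^*\|\to0$. By (3.2) and (3.6), the right side of (3.3) is at most $o(1)$.

Suppose instead that $R_n:=\|a_n^*\|\to\infty$. By continuity, for large $n$ we can choose $t_n\to0$ with $\|c_{t_n}^*\|=R_n$. Passing to a subsequence, let $z\to\bar z$, $a^*/R\to p$ and $c^*/R\to p'$. Then $b^*/R\to-p$. Dividing the monotonicity inequalities by $R$, we find that $\langle\bar z-y,p\rangle$ is nonnegative for $y\in\Omega_A$ and nonpositive for $y\in\Omega_B$. So $p$ is constant on $\Omega_A\cap\Omega_B$, and the same holds for $p'$. Both have norm one, hence $p'=\pm p$.

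The vectors $R(a-b)$ and $R(c-d)$ are bounded. If $p'=p$, the right side of (3.3) therefore tends to zero. If $p'=-p$, it equals $2\langle a-b,a^*\rangle+2\langle c-d,c^*\rangle+o(1)$, which is at most $o(1)$. In both cases $z\to x$. ■

## 4 The failure of associativity

The two bracketings of a triple sum both contain the pointwise sum, so their graphs meet if the three domains do. The next theorem shows that, for operators supported by a subspace of codimension two, nothing else relates them.

Let $X=Y\times\mathbf R^2$. We write points of $X\times X^*$ as $(y,s,t;y^*,\sigma,\tau)$ and put

$$B:=N_{Y\times\mathbf R_+\times\{0\}},\qquad C:=N_{Y\times\{0\}\times\mathbf R_+}.$$

If $S$ is maximal monotone on $Y$, then $\hat S:=S\times N_{\{(0,0)\}}$ is maximal monotone on $X$.

**Theorem 4.1** *Let $S,T$ be maximal monotone operators on $Y$ whose graphs have a common point $(y_0,y_0^*)$. There is a maximal monotone operator $A$ on $X$, with $(y_0,0,0)\in\mathrm{Dom}(A)$, such that*

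$$(B\oplus A)\oplus C=\hat S,\qquad B\oplus(A\oplus C)=\hat T$$

*for every maximal sum $\oplus$, and also for the variational sum of every admissible norm.*

**Proof:** Put $\kappa(y,y^*):=\|y-y_0\|^2+\|y^*-y_0^*\|^2$. Consider the point $(y_0,0,0;y_0^*,0,0)$ together with the two families

$$\begin{aligned}&\big(y,s,0;\ y^*,0,-\kappa(y,y^*)/s\big),&&(y,y^*)\in S,\ s>0,\\&\big(z,0,t;\ z^*,-\kappa(z,z^*)/t,0\big),&&(z,z^*)\in T,\ t>0.\end{aligned}\tag{4.1}$$

This set is monotone. Only pairs with one point from each family need checking. Let $\kappa,\kappa'$ be the two corresponding values of $\kappa$. Since $(y_0,y_0^*)$ lies in both $S$ and $T$,

$$\langle y-z,y^*-z^*\rangle\ge-\|y-y_0\|\|z^*-y_0^*\|-\|z-y_0\|\|y^*-y_0^*\|\ge-\sqrt{\kappa\kappa'}.$$

The last two coordinates contribute $s\kappa'/t+t\kappa/s\ge2\sqrt{\kappa\kappa'}$, as required. Let $A$ be any maximal monotone extension of this set.

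The operator $B+A$ contains the points

$$(y,s',0;y^*,0,\tau')\quad\text{and}\quad(y_0,0,0;y_0^*,\sigma',\tau'),\tag{4.2}$$

where $(y,y^*)\in S$, $s'>0$, $\sigma'\le0$ and $\tau'\in\mathbf R$. Let $(z,s,t;z^*,\sigma,\tau)$ be monotonically related to all of them. Since $\tau'$ is arbitrary, $t=0$. Letting $\sigma'\to-\infty$ gives $s\ge0$. Furthermore,

$$\langle z-y,z^*-y^*\rangle+(s-s')\sigma\ge0\qquad\text{for all }(y,y^*)\in S,\ s'\ge0.$$

The choice $s'=s$ gives $(z,z^*)\in S$. The choice $(y,y^*)=(z,z^*)$ then gives $\sigma\in N_{\mathbf R_+}(s)$. So every monotone extension of $B+A$ lies in the monotone operator

$$M:=S\times N_{\mathbf R_+}\times N_{\{0\}}.$$

Thus $M$ is the only maximal monotone extension of $B+A$, and $B\oplus A=M$ for every maximal sum.

The variational sum also equals $M$. The points of $M$ with $s>0$ appear in (4.2). A point $(y,0,0;y^*,\sigma,\tau)$ of $M$ is the limit, as $\theta\downarrow0$, of

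$$(1-\theta)(y,\theta,0;y^*,0,\tau)+\theta(y_0,0,0;y_0^*,\sigma/\theta,0).$$

The function $\varphi$ of (F4) is therefore at most $\langle y,y^*\rangle$ at that point, so the point belongs to $B+_vA$.

Finally, $M+C=\hat S$ is maximal, so $M\oplus C=\hat S$. The other bracketing is treated symmetrically. ■

One might hope to save associativity by giving up maximality and keeping only the rule for subdifferentials. This is impossible too.

**Theorem 4.2** *Let $\dim X\ge3$. There are a maximal monotone operator $A$ and proper lower semicontinuous convex functions $f,g,q$ such that the domains of $A,\partial f,\partial g$ contain $0$ and*

$$\partial f+A=\partial f,\qquad A+\partial g=\partial(g+q),\qquad\partial(f+g)\ne\partial(f+g+q).$$

*Consequently, no exact sum on $X$ is associative. In particular, neither the variational nor the extended sum is associative, even when all the operators that occur are maximal.*

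**Proof:** Write $X=Y\times\mathbf R^2$ with $Y=Z\times\mathbf R$, and denote the points of $X$ by $(z,\xi,s,t)$. Put $q:=\xi^2/2$. Take the operator $A$ of the preceding proof for $S=0$, $T=\nabla q$ and $(y_0,y_0^*)=(0,0)$. Define

$$f:=-\sqrt{\xi s}\ \text{ on }\{z=0,\ t=0,\ \xi,s\ge0\},\qquad g:=-\sqrt{\xi t}\ \text{ on }\{z=0,\ s=0,\ \xi,t\ge0\},$$

with the value $+\infty$ elsewhere.

The domain of $\partial f$ consists of the origin and the points $(0,\xi,s,0)$ with $\xi,s>0$. At each of these points, $A$ has a value of the form $(0,0,0,\tau)$, and $\partial f$ is unchanged by adding such a vector. Hence $\partial f+A\supset\partial f$, and equality follows from maximality. In the same way, $A+\partial g=\partial g+\nabla q=\partial(g+q)$.

The function $f+g$ is the indicator of the half-line $\{(0,\xi,0,0):\xi\ge0\}$, so $\partial(f+g)\neq\partial(f+g+q)$. For an exact sum, these two operators are $(\partial f\oplus A)\oplus\partial g$ and $\partial f\oplus(A\oplus\partial g)$. ■

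## 5 An associative sum in the plane

On $\mathbf R$, the pointwise sum of two maximal monotone operators with intersecting domains is maximal. Indeed, either (F1) applies, or the domains meet at a single point, at which the sum takes all real values.

Let now $\dim X=2$. In affine coordinates in which a line $\ell$ is the first axis, the maximal monotone operators with domain in $\ell$ are those of the form $(\xi,0)\mapsto\beta(\xi)\times\mathbf R$, with $\beta$ maximal monotone on $\mathbf R$. So the pointwise sum of two such operators is maximal whenever their domains meet. We reduce the general case to this one by defining an additive trace on lines.

**Lemma 5.1** *Let $\dim X=2$. To every maximal monotone $A$ and every line $\ell$ meeting $\mathrm{Dom}(A)$ one can assign a maximal monotone operator $A|\ell$, in a way that commutes with linear changes of variables, so that:*

(a) *$\mathrm{Dom}(A|\ell)\subset\Omega_A\cap\ell$, and $A^\varepsilon x\subset(A|\ell)^\varepsilon x$ for all $x\in\ell$ and $\varepsilon\ge0$;*

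(b) *if $\Omega_A\cap\Omega_B$ has nonempty interior and $\ell$ meets $\mathrm{Dom}(A)\cap\mathrm{Dom}(B)$, then $(A+B)|\ell=A|\ell+B|\ell$.*

Property (a) with $\varepsilon=0$ implies $A+N_\ell\subset A|\ell$. In particular, $A|\ell=A$ when $\mathrm{Dom}(A)\subset\ell$.

**Proof:** If $\Omega_A$ has empty interior, put $A|\ell:=A+N_\ell$. This is either $A$ or the normal cone operator of a point, and (a) is clear. From now on, $\Omega_A$ has nonempty interior.

*The mean.* By the Markov–Kakutani theorem, there is a finitely additive probability $m$ on all subsets of $(0,\infty)$ which is invariant under dilations and gives mass one to every interval $(0,\delta)$. We fix it once and for all. For a function $\phi$ that is defined and bounded on one side near $0$, put

$$m(\phi):=\lim_{N\to\infty}\int\max(-N,\min(\phi,N))\,dm\in[-\infty,\infty].$$

This functional is monotone, homogeneous and dilation invariant, and it commutes with the addition of constants. It is additive on functions bounded below, because for $\phi,\psi\ge0$

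$$\min(\phi+\psi,N)\le\min(\phi,N)+\min(\psi,N)\le\min(\phi+\psi,2N).$$

Likewise, it is additive on functions bounded above.

*A one-sided bound.* Take affine coordinates $(\xi,s)$ such that $\ell=\{s=0\}$, the origin is in $\mathrm{Dom}(A)$, and the half-plane $s>0$ meets the interior of $\Omega_A$. Let $I_A$ be the interior of the interval $\{\xi:(\xi,0)\in\Omega_A\}$. For $\xi\in I_A$ and small $s>0$, the point $(\xi,s)$ is interior to $\Omega_A$. By (F2), we may select $(a(\xi,s),a_2(\xi,s))\in A(\xi,s)$. We claim that

$$\liminf_{s\downarrow0}\,(\xi-\xi_0)(a(\xi,s)-c)\ge-\varepsilon\qquad\text{if }(c,d)\in A^\varepsilon(\xi_0,0),\ \xi\in I_A\setminus\{\xi_0\}.\tag{5.1}$$

Indeed, monotonicity against a fixed point of $A$ lying over the half-plane $s>0$ gives $a_2\le\mathrm{const}\,(1+|a|)$ for small $s$. Hence

$$(\xi-\xi_0)(a-c)\ge-\varepsilon-s(a_2-d)\ge-\varepsilon-\mathrm{const}\cdot s(1+|a|).$$

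For those small $s$ for which the left side is negative, this inequality bounds $|a|$, and (5.1) follows.

*Definition of the trace.* Apply (5.1) with $\xi_0=0$, $\varepsilon=0$ and $(c_0,d_0)\in A(0,0)$. It shows that $a(\xi,\cdot)$ is bounded below near $0$ if $\xi>0$, and bounded above if $\xi<0$. For $\xi\ne0$, put

$$\bar a(\xi):=m(a(\xi,\cdot))\ \text{ if }\xi\in I_A,\qquad\bar a(\xi):=(\operatorname{sign}\xi)\,\infty\ \text{ otherwise}.$$

The function $\bar a$ is nondecreasing, and $\bar a(0-)\le c_0\le\bar a(0+)$. Therefore $\beta_A(\xi):=[\bar a(\xi-),\bar a(\xi+)]\cap\mathbf R$ is maximal monotone on $\mathbf R$. Define $(A|\ell)(\xi,0):=\beta_A(\xi)\times\mathbf R$.

*Proof of (a).* The inclusion of the domain is clear. Let $(c,d)\in A^\varepsilon(\xi_0,0)$, so that $(\xi_0,0)\in\Omega_A$ by (F5). Then $(\xi-\xi_0)(\bar a(\xi)-c)\ge-\varepsilon$ for all $\xi\ne0,\xi_0$. For $\xi\in I_A$ this follows from (5.1). For the other $\xi$ it holds because $\xi-\xi_0$ has the sign of $\xi$. Taking one-sided limits gives $c\in\beta_A^\varepsilon(\xi_0)$.

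*Independence of the choices.* Rescaling the first coordinate does not affect the operator obtained. Moving the origin within $\mathrm{Dom}(A)\cap\ell$ affects $\bar a$, viewed as a function on $\ell$, at finitely many points only.

A different second axis on the same side of $\ell$ replaces the points $(\xi,s)$ by $(\xi+ks,\kappa s)$, with $\kappa>0$. Let $\bar a'$ be the function obtained with this axis and any selection. Monotonicity on horizontal lines and dilation invariance of $m$ give $\bar a'(\xi)\le\bar a(\eta)$ and $\bar a(\xi)\le\bar a'(\eta)$ for $\xi<\eta$. So $\bar a$ and $\bar a'$ have the same one-sided limits.

If both sides of $\ell$ can be used, then $\ell$ meets the interior of $\Omega_A$. In that case $A+N_\ell$ is maximal by (F1), and both traces equal it by (a). Thus $A|\ell$ does not depend on the coordinates, and the construction commutes with linear changes of variables.

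*Proof of (b).* By (F1) and (F2), $A+B$ is maximal and $\Omega_{A+B}=\Omega_A\cap\Omega_B$. Coordinates suitable for $A+B$ are suitable for $A$ and $B$, and $I_{A+B}=I_A\cap I_B$. Use for $A+B$ the sum of the selections for $A$ and $B$. By the additivity of $m$, the function attached to $A+B$ is $\bar a+\bar b$; opposite infinities do not occur. Hence $\beta_A+\beta_B\subset\beta_{A+B}$. The left side is maximal, so equality holds. ■

**Theorem 5.2** *If $\dim X\le2$, there is a sum on $X$ which is maximal, exact, commutative, associative and intrinsic, and which contains the extended sum.*

**Proof:** In dimension at most one, take the pointwise sum. In the plane, define

$$A\oplus B:=\begin{cases}A+B&\text{if }\Omega_A\cap\Omega_B\text{ has nonempty interior},\\A|\ell+B|\ell&\text{if }\Omega_A\cap\Omega_B\text{ lies in a line }\ell.\end{cases}$$

In both cases the result is maximal monotone, with domain in $\Omega_A\cap\Omega_B$. The line $\ell$ is unique unless this intersection is a point $p$, and then every choice gives $N_{\{p\}}$. So the rule is well defined, commutative and intrinsic.

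Every point of $A+_{ext}B$ is monotonically related to $A\oplus B$. This is clear in the first case, and it follows from (F5) and Lemma 5.1(a) in the second. Thus $A+_{ext}B\subset A\oplus B$, and $\oplus$ is an exact sum.

We claim that for every line $\ell$ through a point $p\in\mathrm{Dom}(A)\cap\mathrm{Dom}(B)$,

$$(A\oplus B)|\ell=A|\ell+B|\ell.\tag{5.2}$$

If $\Omega_A\cap\Omega_B$ has nonempty interior, this is Lemma 5.1(b). If it lies in $\ell$, this is the definition of $\oplus$. In the remaining case it meets $\ell$ only at $p$, and both sides equal $N_{\{p\}}$.

Now let $p$ belong to the domains of $A$, $B$ and $C$. If $\Omega_A\cap\Omega_B\cap\Omega_C$ has nonempty interior, both bracketings equal $A+B+C$. Otherwise this set lies in a line $\ell$ through $p$. Each bracketing then has its domain in $\ell$, so it equals its own trace on $\ell$. By (5.2), this trace is $A|\ell+B|\ell+C|\ell$. ■

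Together with Sections 3 and 4, this gives the following characterization.

**Corollary 5.3** *For a reflexive Banach space $X$, the following are equivalent:*

(1) *there is an associative maximal sum on $X$;*

(2) *there is an associative exact sum on $X$;*

(3) *all admissible norms give the same variational sum of maximal monotone operators with intersecting domains;*

(4) *$\dim X\le2$.*

## 6 Intrinsic sums and linear operators

The explicit maximal monotone extensions of Bauschke and Wang [3] use the norm. In finite dimensions the norm can be avoided by means of skew-symmetric saddle functions, an idea due to Krauss [10].

**Theorem 6.1** *If $\dim X<\infty$, there is a sum on $X$ which is maximal, exact, commutative and intrinsic, and which contains the extended sum.*

**Proof:** Let $T:=A+_{ext}B$ and $K:=\mathrm{co}\,\mathrm{Dom}(T)$. For $x,y\in K$, put

$$h(x,y):=\inf\sum_i\theta_i\langle x_i-y,x_i^*\rangle,$$

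where the infimum is over all convex combinations $x=\sum_i\theta_ix_i$ with $(x_i,x_i^*)\in T$. If $y=\sum_j\eta_jy_j$ is such a combination for $y$, then

$$\sum_i\theta_i\langle x_i-y,x_i^*\rangle+\sum_j\eta_j\langle y_j-x,y_j^*\rangle=\sum_{i,j}\theta_i\eta_j\langle x_i-y_j,x_i^*-y_j^*\rangle\ge0.$$

So $h$ is finite. It is convex in $x$ and concave in $y$. Hence $k(x,y):=\frac12(h(x,y)-h(y,x))$ is skew-symmetric and convex in $x$. For $y\in K$, define

$$Ry:=\{y^*:\langle x-y,y^*\rangle\le k(x,y)\ \text{ for all }x\in K\}.$$

The operator $R$ is monotone by skew-symmetry. Its domain contains the relative interior $\mathrm{ri}\,K$, because $Ry$ is the subdifferential of $k(\cdot,y)$ at $y$. It contains $T$, because for $(y,y^*)\in T$ we have $h(x,y)\ge\langle x-y,y^*\rangle$ and $h(y,x)\le\langle y-x,y^*\rangle$.

Let $A\oplus B$ be the set of points of $\overline K\times X^*$ that are monotonically related to $R$. To see that it is monotone, take two of its points $(y,y^*)$ and $(z,z^*)$, and take $(c,c^*)\in R$ with $c\in\mathrm{ri}\,K$. For $0<t<1$, the point $w:=(1-t)(y+z)/2+tc$ lies in $\mathrm{ri}\,K$, so there is $w^*\in Rw$. Add the three monotonicity inequalities against $(w,w^*)$ with weights $\frac{1-t}2,\frac{1-t}2,t$. The terms with $w^*$ cancel, and we obtain

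$$\tfrac{1-t}2\big(\langle y-w,y^*\rangle+\langle z-w,z^*\rangle\big)+t\langle c-w,c^*\rangle\ge0.$$

Letting $t\downarrow0$ gives $\langle y-z,y^*-z^*\rangle\ge0$.

By (F3) applied to $R$, the operator $A\oplus B$ contains a maximal monotone extension of $R$. So it is maximal and contains $T$, which also gives exactness. Each step is symmetric in $A,B$ and commutes with linear changes of variables. ■

The obstruction in infinite dimensions is already linear. Its building block is a Cayley transform of the shift; a skew operator of this kind on $\ell^2$ is studied in [4].

**Theorem 6.2** *If $X$ is isomorphic to $Y\times Y\times Z$ with $\dim Y=\infty$, then no maximal sum on $X$ is intrinsic.*

**Proof:** Take a normalized basic sequence in $Y$, index it as $e_0,e_1,e_{-1},e_2,e_{-2},\dots$, and let $Y_0$ be its closed span. By reflexivity, the sequence is weakly null. Write $y_n$ for the coordinates of $y\in Y_0$, and $y_n^*:=\langle e_n,y^*\rangle$ for $y^*\in Y^*$. Both sequences tend to zero as $|n|\to\infty$. Put $V:=\{y\in Y_0:y_n=0\text{ for }n\le0\}$, and consider the relations

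$$y_n=u_n-u_{n-1},\qquad y_n^*=u_n+u_{n-1}.\tag{6.1}$$

Let $D$ be the set of $w=(y,y^*)\in Y_0\times Y^*$ for which some sequence $u$ satisfies (6.1) for all $n\in\mathbf Z$. Let $E$ be the set of $w\in V\times Y^*$ for which some sequence satisfies (6.1) for all $n\ge1$. In each case $u$ is determined by $w$ and tends to zero. On $E$ we have the nonzero linear functional $\pi(w):=u_0$.

Put $[w,w']:=\langle y,y'^*\rangle+\langle y',y^*\rangle$. Under (6.1), $y_ny_n'^*+y_n'y_n^*=2(u_nu_n'-u_{n-1}u_{n-1}')$. Summing over $n$ gives

$$[w,w']=0\ \text{ on }D,\qquad[w,w']=-2\pi(w)\pi(w')\ \text{ on }E.\tag{6.2}$$

Let $\perp$ denote orthogonality for this bilinear form. The space $D$ contains all $(0,y^*)$ with $y^*$ vanishing on $Y_0$. By the Hahn–Banach theorem, it also contains an element whose sequence $u$ is the $k$-th unit vector. Orthogonality to this element means $y_k^*+y_k=y_{k+1}^*-y_{k+1}$, and these equations are exactly the solvability conditions of (6.1). It follows that

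$$D^\perp=D,\qquad(D+N_V)^\perp\subset E.\tag{6.3}$$

For the second inclusion we use the elements with $k\ge1$ and the elements $(0,y^*)$ with $y^*$ vanishing on $V$.

We write a point $\big((y,y',z),(y'^*,y^*,z^*)\big)$ of $X\times X^*$ as $(w,w',z,z^*)$, where $w=(y,y^*)$ and $w'=(y',y'^*)$. Its duality product is $[w,w']+\langle z,z^*\rangle$. Define

$$A:=\{(w,w',z,0):w,w'\in D,\ z\in Z\},\qquad B:=N_{V\times V\times\{0\}}.$$

The duality product vanishes on the linear spaces $A$ and $A+B$. A point monotonically related to such a space is orthogonal to it for the polarized product. By (6.3), $A$ is therefore maximal monotone, and every monotone extension of $A+B$ lies in

$$\mathcal E:=\{(w,w',0,z^*):w,w'\in E,\ z^*\in Z^*\}.$$

On $\mathcal E$ the duality product is $-2\pi(w)\pi(w')$. Hence, for $t>0$, the linear space

$$G_t:=\{(w,w',0,z^*)\in\mathcal E:\pi(w)+t\pi(w')=0\}$$

is monotone. If $t\ne t'$, then $G_t\cap G_{t'}\subsetneq G_t$.

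The isomorphism $U_t(y,y',z):=(-ty',-y/t,z)$ acts on graphs by $(w,w',z,z^*)\mapsto(-tw',-w/t,z,z^*)$. It preserves $A$ and $B$, so it preserves $A\oplus B$ for any intrinsic sum. Monotonicity between a point of $A\oplus B$ and its image reads

$$-\tfrac2t\big(\pi(w)+t\pi(w')\big)^2\ge0.$$

Thus $A\oplus B\subset G_1\cap G_2$, and $A\oplus B$ is not maximal. ■

**Corollary 6.3** *A Hilbert space carries an intrinsic maximal sum if and only if it is finite-dimensional.*

The same example lets us find how much of an inner product the variational sum of linear operators determines. Here an operator is *linear* if its graph is a linear subspace.

**Theorem 6.4** *Let $X$ be a Hilbert space, and let $\|x\|':=\langle Qx,x\rangle^{1/2}$, where $Q$ is bounded, self-adjoint, positive and invertible. Then $A+_vB=A+_{v'}B$ for all linear maximal monotone $A,B$ if and only if $Q$ is a multiple of the identity plus a compact operator.*

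**Proof:** We identify $X^*$ with $X$, so the duality mapping of the norm given by $Q$ is $Q$ itself. We first show that two such operators $Q_1,Q_2$ with compact difference give the same variational sum of linear operators.

Let $(x,x^*)$ belong to the sum for $Q_1$. Solving (3.1) for $Q_1$ with parameters $(\nu,0)$ gives, along any sequence $\nu\to0$, a test sequence with $c\to x$, $d-c=\nu Q_1^{-1}c^*$ and $\sqrt\nu\,c^*$ bounded. Let $p$ be a weak cluster point of $\sqrt\nu\,c^*$. Multiplying the monotonicity inequalities by $\sqrt\nu$, we find that $\langle x-y,p\rangle$ is nonnegative for $y\in\mathrm{Dom}(A)$ and nonpositive for $y\in\mathrm{Dom}(B)$. These domains are subspaces, so $p$ annihilates their sum.

On the other hand, $Q_1^{-1}p$ is a weak cluster point of $(d-c)/\sqrt\nu$, so it lies in the closure of that sum. Hence $\langle Q_1^{-1}p,p\rangle=0$, and $\sqrt\nu\,c^*\to0$ weakly. Since $Q_1^{-1}-Q_2^{-1}$ is compact, (3.4) holds for $Q_2$ with $w^*=c^*$. By Lemma 3.1, $(x,x^*)$ belongs to the sum for $Q_2$. Symmetry and rescaling now prove the "if" part.

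Conversely, suppose that $Q$ is not of the stated form. Its essential spectrum then contains two different points $q_1,q_2>0$. Choose an orthonormal sequence $(f_k)$ with $\|Qf_k-q_1f_k\|\le2^{-k}$ for odd $k$ and $\|Qf_k-q_2f_k\|\le2^{-k}$ for even $k$. This gives an orthogonal decomposition $X=Y\times Y\times Z$, with $Y=\ell^2(\mathbf Z)$, in which $Q$ differs by a compact operator from $q_1I\times q_2I\times Q_0$. Here $Q_0$ is the compression of $Q$ to $Z$. By the first part, we may assume that $Q$ has this block form.

Take $A,B$ from the proof of Theorem 6.2, with the standard basis of $Y$, and put $t:=\sqrt{q_2/q_1}$. Let $(x,x^*)\in G_t$. Its sequences $(u_n)_{n\ge0}$ and $(u'_n)_{n\ge0}$ satisfy $u_0=-tu_0'$. For small $\nu>0$, define $r\in(0,1)$ by

$$\frac{1-r}{1+r}=\frac\nu{\sqrt{q_1q_2}},$$

and put $u_n:=r^{|n|}u_0$ and $u'_n:=r^{|n|}u'_0$ for $n<0$. Through (6.1), these sequences define a point $(c,c^*)\in A$ with zero $Z$-components. Put $(d,d^*):=(x,x^*-c^*)\in B$.

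For $n\le0$, the $n$-th coordinates of $d-c$ and $\nu Q^{-1}c^*$ are

$$-(1-r)(u_n,u_n')\qquad\text{and}\qquad\nu(1+r)(u_n'/q_1,\ u_n/q_2),$$

and these are equal. Hence $d-c=\nu Q^{-1}c^*+O(\nu)$. Also, $\|c^*\|^2=O(1/(1-r))=O(1/\nu)$. Lemma 3.1 with $w^*=c^*$ gives $G_t\subset A+_{v'}B$. The same computation with $q_1=q_2=1$ gives $G_1\subset A+_vB$.

Since $t\ne1$, the pair $(\pi(w),\pi(w'))$ takes every value in $\mathbf R^2$ on $G_1-G_t$. By (6.2), $G_1\cup G_t$ is not monotone. So the two variational sums differ. ■
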